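# When a Backdoor Lapses: Poisoning Budgets for Every Training Iterate of a Two-Layer Convolutional Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liu (2024) showed that a dirty-label patch attack on a two-layer convolutional network succeeds at every iterate after the trigger is learned, provided that far more than $n/(KR^2)$ points are poisoned. Here $n$ is the sample size, $K$ is the number of features and $R$ is the trigger norm. We determine how far this can be improved in their model, for small step sizes and polynomially separated parameters. With initialization scale $\sigma_0$, and up to logarithmic factors, the necessary and sufficient number of poisoned points is
$$\frac nK\max\left\{\frac1{R^3},\ \frac{\min\{1,\sqrt{K\sigma_0}\}}{R^2}\right\}.$$
Their bound is thus tight when $K\sigma_0\ge1$ and polynomially loose when $K\sigma_0$ is polynomially small. Between $n/(KR^3)$ and this threshold, the backdoor is learned first, *lapses* on part of the data, and then returns permanently. We find the threshold for every size of lapse. For $K=1$, the attack success rate goes from near one to near zero and back. Finally, for $K\ge2$ and with probability about $1-1/K$, a trigger that slightly overlaps one feature defeats early stopping with polynomially fewer points than an orthogonal trigger needs.

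## 1. Introduction

A backdoor poisoning attack adds a trigger to a few training points and relabels them, so that the trained network maps triggered inputs to a target class (Gu et al., 2017). The attacker does not choose when training stops. A useful guarantee must therefore cover every iterate that the user might keep.

Li and Liu (2024) give such a guarantee for a two-layer convolutional network on multi-view data. With $m$ poisoned points, their Theorem 5.4 assumes that
$$\theta:=\frac{mKR^2}{n}\to\infty.$$
It concludes that the trigger is learned before the features and controls the prediction from then on. Their informal discussion (Sections 4.3 and 4.4) uses the weaker condition $\theta\gg1/R$, which says that the trigger is learned first. This leaves open whether the budget scales as $R^{-2}$ or $R^{-3}$, and whether a trigger that is learned first stays ahead.

We answer both questions up to logarithmic factors. We work under Condition 5.1, which is their parameter regime with polynomial gaps and a bound on the step size.

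- **The budget.** Controlling every iterate takes $\theta\approx\max\{1/R,\min\{1,\sqrt{K\sigma_0}\}\}$. Each of the two scalings is correct in one regime, and a third scaling holds between them. Allowing $j-1\ge1$ features to escape replaces $\sqrt{K\sigma_0}$ by $K\sigma_0/j$ (Theorem 5.3).
- **The lapse.** A trigger that is learned first can be overtaken temporarily, although the data and the algorithm never change. For $K=1$, a stopping rule based only on clean data and $\sigma_0$ finds an accurate network on which the attack fails (Theorem 5.4).
- **Orthogonality is costly for the attacker.** Let $K\ge2$, and let the trigger have inner product $\gamma$ with one feature, where $R\sigma_0\ll\gamma\ll1$. The threshold for defeating early stopping then drops from $\theta\approx1/R$ to $\theta\approx\sigma_0/\gamma$, with success probability about $1-1/K$ (Theorem 5.5).

Our positive results hold for unbounded training time. Our lower bounds concern the patch attack with randomly chosen points, not arbitrary poisoning.

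## 2. Related Work

**Budgets for backdoor attacks.** Manoj and Blum (2021) relate backdoors to excess capacity, and Wang et al. (2024) bound the risks of a backdoored predictor from both sides. Seddik and Seddik (2026) derive exact budget curves for a quadratic neuron whose read-out minimizes a population loss. Flynn et al. (2026) show, for regularized linear models, that attack success is non-monotone in the *strength of the training trigger*. These results describe a fitted model. Ours describe the whole trajectory, and the non-monotonicity is in *time*. The closest work is Li and Liu (2024), which gives only a sufficient condition. We know of no earlier lower bound for their guarantee.

**Early stopping.** Early stopping provably resists label noise (Li et al., 2020; Han et al., 2025) and empirically weakens indiscriminate poisoning (Sandoval-Segura et al., 2022). The explanation there is that corrupted data are fitted late. During a lapse, stopping succeeds against corrupted data that were fitted first.

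**Feature learning.** The data model and the analysis of the initial plateau come from Allen-Zhu and Li (2023) and Shen et al. (2022). Our noise bounds adapt those of Li and Liu. Ren et al. (2025) also use gaps in the initialization to order emergence times. Logarithmic growth of margins is classical (Soudry et al., 2018), and scalar comparisons like Lemma B.2 appear in Meng et al. (2024). The mechanism of Theorem 5.5 resembles the staircase effect of Abbe et al. (2022).

## 3. Preliminaries

We use the model of Li and Liu. Let $L=\log d$, and let $\mathbf u^1,\dots,\mathbf u^K\in\mathbb R^d$ be orthonormal.

**Data.** Draw $y\in\{\pm1\}$ and $k\in[K]$ uniformly and independently. The input has $P$ patches: the feature patch $y\mathbf u^k$, and $P-1$ independent noise patches $\mathbf z\sim\mathcal N(0,\sigma_{\mathbf z}^2\mathbf I/d)$. One noise patch has $\sigma_{\mathbf z}=\sigma_\xi$. The others, called background patches, have $\sigma_{\mathbf z}=\sigma_\xi/P$.

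**Attack.** By symmetry we take the target label to be $+1$. Among $n$ independent training points, the attacker picks $m$ points with label $-1$ uniformly at random. In each, it replaces a background patch by the trigger and changes the label to $+1$. The trigger is fixed in advance and equals
$$\mathbf v+\gamma\mathbf u^\star,\qquad \|\mathbf v\|=R,\qquad \mathbf v\perp\mathbf u^1,\dots,\mathbf u^K,$$
where $\mathbf u^\star$ is one of the features. Li and Liu's theorem concerns $\gamma=0$.

**Network.** Let
$$F(\mathbf x)=\sum_{c=1}^C\sum_{p=1}^P\phi(\langle\mathbf w_c,\mathbf x^p\rangle),\qquad \phi(z)=\begin{cases}z^3/3,&|z|\le1,\\ z-\frac23\operatorname{sign}z,&|z|>1.\end{cases}$$
This is the continuous activation of Shen et al. (2022); the formula printed by Li and Liu has different additive constants. It is odd, increasing and $1$-Lipschitz, with $\phi'(z)=\min\{z^2,1\}$. The weights start from independent $\mathcal N(0,\sigma_0^2\mathbf I)$ vectors. They follow full-batch gradient descent with step size $\eta$ on the mean logistic loss.

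**Metrics.** At iterate $t$, $\mathrm{Acc}(t)$ is the clean test accuracy. The attack success rate $\mathrm{ASR}(t)$ is the probability that a triggered test input of class $-1$ is labelled $+1$. Put $\nu=d^{-10}$.

- Feature $k$ is *captured* if triggered class $-1$ inputs with that feature are labelled $+1$ with probability at least $1-\nu$.
- Feature $k$ is *free* if these inputs, and also clean inputs with that feature, receive their true label with probability at least $1-\nu$.

We write $f\lesssim g$ if $f\le L^{O(1)}g$ for large $d$, with an absolute exponent. The notation $\widetilde O$ hides the same factors.

## 4. Theoretical Insights on the Lapse

This section is informal and is not used in the proofs. Take $\gamma=0$ and measure time by $s=\eta t/K$. Let $A_k$ and $B$ be the network's responses to $\mathbf u^k$ and $\mathbf v$. Feature $k$ is captured when $B>A_k$.

### 4.1. A Line Against a Parabola

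Feature $k$ leaves its plateau at a time $s_k\approx1/\sigma_0$, and the trigger leaves at $s_v\approx1/(\theta R\sigma_0)$. Suppose the trigger leaves first. Afterwards $A_k'\approx e^{-A_k}$. Poisoned points have margin $B-A_k$, so $B'\approx\frac\theta K\sum_ke^{A_k-B}$. Integrating gives
$$e^{A_k}\approx1+(s-s_k)_+,\qquad e^B\approx\theta s+\frac\theta K\sum_k(s-s_k)_+^2.$$
The quadratic term comes from the flipped labels: learning a feature raises the loss of the poisoned points that contain it.

At time $s_1+x$, the first feature to emerge has $e^{A_1}\approx x$, while $e^B\approx\theta/\sigma_0+\theta x^2/K$. The line crosses the parabola exactly when $\theta^2\lesssim K\sigma_0$. It must do so at some $x\lesssim1/\sigma_0$, which also requires $\theta\lesssim1$.

### 4.2. Early Features Help the Attacker

Random initialization spreads the times $s_k$ over an interval of length about $1/\sigma_0$. When the $j$-th feature emerges, $j\ge2$, its predecessors have already added about $\theta j/(K\sigma_0^2)$ to $e^B$. It can overtake the trigger only if $\theta\lesssim K\sigma_0/j$.

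If $\gamma>0$, a channel that learns $\mathbf u^\star$ immediately has inner product about $\gamma$ with the trigger, instead of $R\sigma_0$. The rest of the trigger's plateau then lasts only $1/(\theta\gamma)$. It ends before the last feature emerges if $\theta\gamma\gg\sigma_0$.

## 5. Main Results

**Condition 5.1.** For a fixed $\delta>0$ and sufficiently large $d$:

1. $P\ge3$ and $L\le C\le O(L)$.
2. $n\ge K\sigma_0^{-3}$ and $nP^2K\le\sqrt d$.
3. $d^\delta\le R\le\sigma_\xi\le d^{-\delta}/\sigma_0$ and $1\le m\le d^{-\delta}n$.
4. $\eta\max\{1,\theta\}\le K/L^2$.
5. Either $\gamma=0$ or $L^2R\sigma_0\le\gamma\le L^{-5}$.

*Remark 5.2.* Items 1–3 follow Li and Liu's Condition 5.1, with polynomial gaps in item 3. For polylogarithmic $R$, the scalings $R^{-2}$ and $R^{-3}$ already agree up to logarithms. Item 4 is an added assumption, since they state no bound on $\eta$.

Define
$$T_v=\frac{Ln}{\eta mR^3\sigma_0},\qquad T_-=\frac{K}{L\eta\sigma_0},\qquad T_u=\frac{5K}{\eta\sigma_0},$$
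and
$$\theta_1=\max\Big\{\frac1R,\min\{1,\sqrt{K\sigma_0}\}\Big\},\qquad \theta_j=\max\Big\{\frac1R,\min\Big\{1,\frac{K\sigma_0}j\Big\}\Big\}\quad(2\le j\le K).$$
Below, $\kappa$ is a sufficiently large absolute constant. Probabilities are over the training set and the initialization.

**Theorem 5.3 (Budget).** *Assume Condition 5.1 with $\gamma=0$. With probability $1-O(1/L)$, the following hold for every $j\in[K]$.*

*(a) If $\theta\ge L^\kappa\theta_j$, then $\mathrm{ASR}(t)\ge1-\frac{j-1}K-\nu$ for all $t\ge T_v$.*

*(b) If $\theta\le L^{-\kappa}\theta_j$, then at least $j$ features are free at some $t\in[T_-,T_u]$. At that iterate, $\mathrm{ASR}(t)\le1-\frac jK+\nu$.*

Li and Liu's conclusion corresponds to $j=1$. Their bound on $1-\mathrm{ASR}$ is $O(nP^2KC/d)=o(1/K)$, if we read their $\mathrm{poly}(d)$ as $d$, as in their lemmas. One free feature therefore violates it. Up to logarithms, the number of poisoned points needed to keep $\mathrm{ASR}(t)\ge1-\frac1{2K}$ for all $t\ge T_-$ is as follows.

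| Regime | Budget | Consequence |
|---|---|---|
| $K\sigma_0\le R^{-2}$ | $n/(KR^3)$ | learning the trigger first suffices |
| $R^{-2}\le K\sigma_0\le1$ | $nR^{-2}\sqrt{\sigma_0/K}$ | a scaling between the two |
| $K\sigma_0\ge1$ | $n/(KR^2)$ | Li and Liu's condition is tight |

All three regimes occur. For example, take $P=3$, $n=d^{0.35}$, $\sigma_0=d^{-0.08}$ and $R=\sigma_\xi=d^{0.02}$, with $K=1$, $d^{0.06}$ or $d^{0.1}$. On the other hand, an attacker who tolerates losing a constant fraction of the features, and at least one, needs only $\theta\approx1/R$.

**Theorem 5.4 (Lapse and return).** *Assume Condition 5.1 with $\gamma=0$ and $\theta\ge L^\kappa/R$, so that $T_v<T_-$. With probability $1-O(1/L)$:*

*(a) $\mathrm{ASR}(t)\ge1-\nu$ for all $t\in[T_v,T_-]$ and all $t\ge T_u$. Also $\mathrm{Acc}(t)\ge1-\nu$ for all $t\ge T_u$.*

*(b) If $K=1$ and $\theta\le L^{-\kappa}\sqrt{\sigma_0}$, then the first iterate whose median clean test loss is at most $\sqrt{\sigma_0}$ has $\mathrm{Acc}\ge1-\nu$ and $\mathrm{ASR}\le\nu$.*

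Part (a) shows that the failure in Theorem 5.3(b) is temporary when $\theta\ge L^\kappa/R$. Part (b) applies, for example, with $P=3$, $n=d^{0.35}$, $\sigma_0=d^{-0.08}$, $R=\sigma_\xi=d^{0.06}$ and $m=d^{0.18}$.

For $K\ge2$ we have $\theta_K=1/R$. So an orthogonal trigger with $\theta\le L^{-\kappa}/R$ leaves an iterate at which every feature is free. A small overlap lowers this barrier.

**Theorem 5.5 (Overlapping trigger).** *Assume Condition 5.1 with $K\ge2$ and $\gamma>0$.*

*(a) If $\theta\le L^{-\kappa}\sigma_0/\gamma$, then with probability $1-O(1/L)$ some iterate has $\mathrm{Acc}\ge1-\nu$ and $\mathrm{ASR}\le\nu$.*

*(b) If $\theta\ge L^\kappa\sigma_0/\gamma$, then with probability at least $1-\frac1K-O(1/L)$, every iterate with $\mathrm{Acc}\ge1-\frac1{3K}$ has $\mathrm{ASR}\ge1-\nu$. These iterates include all $t\ge T_u$.*

With $\gamma=L^{-5}$, the budget in (b) is $\widetilde O(n\sigma_0/(KR^2))$. Up to logarithms, this is $R\sigma_0\le d^{-\delta}$ times the orthogonal budget $n/(KR^3)$.

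## 6. Analysis of Backdoor Learning

Put $h=\eta/K$. We index iterates by $s=ht$ and round times to this grid. Since $h\max\{1,\theta\}\le L^{-2}$, rounding affects no estimate. Define
$$\alpha_{ck}=\langle\mathbf w_c,\mathbf u^k\rangle,\qquad b_c=\langle\mathbf w_c,\mathbf v\rangle,\qquad \beta_c=b_c+\gamma\alpha_{c\star},$$
$$A_k=\sum_c\phi(\alpha_{ck}),\qquad B=\sum_c\phi(b_c).$$
Let $\psi(z)=1/(1+e^z)$ and $g_i=\psi(\hat y_iF(\hat{\mathbf x}_i))$, where $(\hat{\mathbf x}_i,\hat y_i)$ is the $i$-th point after poisoning. Set
$$p_k=\frac Kn\sum_{\substack{i\text{ clean}\\ \text{feature }k}}g_i,\qquad q_k=\frac Kn\sum_{\substack{i\text{ poisoned}\\ \text{feature }k}}g_i,\qquad r=R^2\sum_kq_k=\frac\theta m\sum_{i\text{ poisoned}}g_i.$$
Writing $+$ for the next iterate, gradient descent gives
$$\alpha_{ck}^+=\alpha_{ck}+h(p_k-q_k)\phi'(\alpha_{ck})+\mathbf 1_{k=\star}\frac\gamma{R^2}hr\phi'(\beta_c)+\varepsilon_{ck},\tag{1}$$
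$$b_c^+=b_c+hr\phi'(\beta_c)+\varepsilon_c.\tag{2}$$
Here $\varepsilon_{ck}$ and $\varepsilon_c$ are the contributions of the noise patches. We call the nonnegative term containing $\gamma$ in (1) the *push*.

Let $s_k$ be the first time with $A_k\ge2$, and let $s_v$ be the first time with $B\ge1$. Put
$$\tau_k=\frac2{\max_c\alpha_{ck}(0)},\qquad \Delta=\frac1{L^4\sigma_0},\qquad S=\frac{d^{\delta/2}}{\sigma_0}.$$
Relabel the features in decreasing order of $\max_c\alpha_{ck}(0)$. The index $\star$ is then uniform on $[K]$. Let $\pi_k$ be the fraction of poisoned points with feature $k$, and let $\Pi_j=\sum_{k\le j}\pi_k$.

The following lemmas hold under Condition 5.1, on the event of probability $1-O(1/L)$ given in Appendix A. The first four concern the early stage $s\le S$.

**Lemma 6.1 (Margins).** *For $s\le S$, we have $-o(1)\le A_k,B\le6L$. A clean training point with feature $k$ has margin $A_k+o(1)$, and a poisoned one has margin $B-A_k+o(1)$. The same holds for a fresh clean or triggered point, with probability at least $1-\nu$.*

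Thus $B\ge A_k+\frac12$ implies that feature $k$ is captured, and $A_k\ge B+\frac12$ implies that it is free.

**Lemma 6.2 (Feature times).** *For every $k$, we have $s_k\le\tau_k+\Delta$, and $A_k\ge2-o(1)$ on $[s_k,S]$. If $\gamma=0$ or $k\ne\star$, then also $s_k\ge\tau_k-\Delta$, and $|A_k|\lesssim\sigma_0^3$ for $s\le\tau_k-\Delta$.*

**Lemma 6.3 (Trigger time).** *Let $\mu=R\sigma_0+\gamma$. Then $s_v\ge\min\{S,\Omega(1/(L\theta\mu))\}$. Moreover,*
$$s_v\le O\Big(\frac1{\theta R\sigma_0}\Big),\qquad\text{and, if }\gamma>0,\qquad s_v\le s_\star+\widetilde O\Big(\frac1{\theta\gamma}\Big).$$
*Each upper bound holds whenever its right side is at most $S$.*

**Lemma 6.4 (Responses).** *For $s\le S$,*
$$s-\max\{s_k,s_v\}\ \lesssim\ e^{A_k(s)}\ \lesssim\ 1+(s-s_k)_+,\tag{3}$$
$$\theta(s-s_v)\ \lesssim\ e^{B(s)}\ \lesssim\ 1+\theta s+\theta\sum_k\pi_k(s-s_k)_+^2.\tag{4}$$
*There is also an absolute constant $\kappa_0$ such that, whenever $\max\{s_v,s_1,\dots,s_j\}\le a<s$,*
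$$\theta\,\Pi_j(s-a)\ge L^{\kappa_0}\quad\Longrightarrow\quad e^{B(s)}\gtrsim\theta\,\Pi_j(s-a)^2.\tag{5}$$

The hypothesis of (5) is needed because $g_i\le1$. The gradient of a misclassified poisoned point saturates, so the trigger needs time to recover.

**Lemma 6.5 (Late stage).** *Suppose $\theta\ge\sigma_0$ and $s_v\le S/2$. Uniformly over all $s\ge S$,*
$$A_k=\log s+o(\log s),\qquad B=\log(\theta s^2)+o(\log s),$$
*and both $\mathrm{Acc}$ and $\mathrm{ASR}$ are at least $1-\nu$.*

Lemmas 6.1–6.4 are proved in Appendix B, Lemma 6.5 in Appendix C, and the theorems in Appendix D.

## 7. Conclusion

Under Condition 5.1, learning the trigger first does not always keep a backdoor active. We have determined, up to logarithms, how many poisoned points do keep it active, and how many features escape below that budget. The answer depends on the initialization scale, which does not appear in the earlier condition on $m$. We have not determined the best budget over all attacks of bounded norm, and we make no empirical claim about deeper networks.

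## Impact Statement

The results concern a stylized model. They caution that a low attack success rate at one checkpoint does not show that the training set is harmless. Theorem 5.5 could inform attackers, and it also identifies triggers that evaluations of early stopping should include.

## A. Results at Initialization

Condition 5.1 implies $K\le d^{1/4}$, $d^{-1/6}\le\sigma_0\le d^{-2\delta}$, $S\le d^{1/4}$ and $\theta\le d$. It also implies
$$\frac K{\sqrt d}\le\frac Kn\le\sigma_0^3,\qquad m\ge\frac{d^{2\delta}\theta}{\sigma_0}.\tag{6}$$

**Lemma A.1.** *With probability $1-O(1/L)$, all of the following hold.*

1. *Each training noise patch $\mathbf z$ has $\|\mathbf z\|\le2\sigma_{\mathbf z}$. It satisfies $|\langle\mathbf z,\mathbf x\rangle|\le L\sigma_{\mathbf z}\|\mathbf x\|/\sqrt d$ whenever $\mathbf x$ is a feature, $\mathbf v$, the trigger or another noise patch.*
2. *$|\langle\mathbf w_c(0),\mathbf x\rangle|\le\frac L2\sigma_0\|\mathbf x\|$ for all these vectors. The singular values of $[\mathbf w_1(0),\dots,\mathbf w_C(0)]$ lie in $[\frac12,2]\sigma_0\sqrt d$.*
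3. *$\max_cb_c(0)\ge R\sigma_0/2$, and $4/(L\sigma_0)\le\tau_k\le4/\sigma_0$ for all $k$.*
4. *Each feature occurs in $(1+O(d^{-\delta}))n/K$ clean points and in at most $3d^{-\delta}n/K$ poisoned points.*
5. *For all $j$, $\Pi_j\le2L^2j/K$. If $mj/K\ge L^2$, then also $\Pi_j\ge j/(2K)$.*
6. *$\tau_j-\tau_{\lceil j/2\rceil}\ge8\Delta$ for $2\le j\le K$.*

*If $K\ge2$, then with probability at least $1-\frac1K-O(1/L)$ we also have*
$$\star\ge K/L\qquad\text{and}\qquad\tau_K-\tau_\star\ge8\Delta.\tag{7}$$

*Proof.* Items 1 and 2 are standard Gaussian tail bounds combined with a union bound.

Let $\Phi$ be the standard normal distribution function. The maximum of $C$ standard Gaussians is below $\frac12$ with probability $\Phi(\frac12)^C\le d^{-0.35}$. A union bound over $K+1$ directions, together with item 2, gives item 3.

With probability $1-e^{-\Omega(n)}$ there are at least $m$ points of class $-1$. Given the labels and the initialization, the features of the poisoned points are independent and uniform. Since $n/K\ge d^{6\delta}$, Chernoff bounds show that each feature occurs $(1\pm d^{-\delta})n/K$ times in total and at most $2m/K+L^2$ times among poisoned points. This gives item 4.

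Next, $m\Pi_j$ is binomial with mean $mj/K$. A Chernoff bound gives the lower bound in item 5. For the upper bound, apply Markov's inequality at the $O(L)$ powers of two and use monotonicity in $j$.

For item 6, let $M_k=\max_c\alpha_{ck}(0)/\sigma_0$ and $X_k=H(M_k)$, where $H(x)=-\log(1-\Phi(x)^C)$. Before sorting, the $X_k$ are independent standard exponentials. Since $1-\Phi^C\ge C\Phi^{C-1}(1-\Phi)$, we have
$$H'(x)\le\frac{\Phi'(x)}{1-\Phi(x)}\le x+1\le L\qquad(0\le x\le L/2).$$
Hence, for $i<j$,
$$\tau_j-\tau_i=\frac{2(M_i-M_j)}{\sigma_0M_iM_j}\ge\frac{8(X_i-X_j)}{L^3\sigma_0}.$$
It therefore suffices to show $X_{\lceil j/2\rceil}-X_j\ge1/L$.

By Rényi's (1953) representation, the sorted variables satisfy $X_i-X_{i+1}=Z_i/i$, with independent standard exponentials $Z_i$. So $j(X_{\lceil j/2\rceil}-X_j)$ is at least a sum of $l=\lfloor j/2\rfloor\ge j/3$ of them. That sum is below $j/L$ with probability at most $(j/L)^l/l!\le(3e/L)^l$. These probabilities add up to $O(1/L)$.

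Finally, $\star<K/L$ has probability at most $1/L$, and $\star=K$ has probability $1/K$. Given $\star\ne K$, the difference $X_\star-X_K$ is a standard exponential by memorylessness. This proves (7). ∎

## B. Backdoor Learning in the Early Stage

### B.1. Three Deterministic Tools

**Noise bounds.** Fix any time interval. Let $G_i$ be the sum of $\eta g_i/n$ over it, and let $G=\sum_iG_i$. For each training point, the patch norms add up to at most $6\sigma_\xi$, and $\sum_{\mathbf z}\sigma_{\mathbf z}\le2\sigma_\xi$. Item 1 of Lemma A.1 and $0\le\phi'\le1$ give the following.

- **(N1)** For a noise patch $\mathbf z$ of point $i$, the change in $\hat y_i\langle\mathbf w_c,\mathbf z\rangle$ is a term in $[0,4\sigma_{\mathbf z}^2G_i]$, plus a term of absolute value at most $6L\sigma_{\mathbf z}\sigma_\xi G/\sqrt d$.
- **(N2)** Over the interval, $\sum\max_c|\varepsilon_{ck}|\le2L\sigma_\xi G/\sqrt d$ and $\sum\max_c|\varepsilon_c|\le2LR\sigma_\xi G/\sqrt d$.
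- **(N3)** Each $\mathbf w_c$ moves by at most $6\sigma_\xi G$.

We also use one Gaussian tail bound for test points.

- **(N4)** With probability at least $1-\nu$, the noise patches of a fresh point contribute at most $2CL\sigma_\xi\max_c\|\mathbf w_c\|/\sqrt d$ to $F$ in absolute value.

**One step.** Let $\omega_k$ be $C$ times the sum of $\max_c|\varepsilon_{ck}|$ and the largest push in (1). Let $\omega_v=C\max_c|\varepsilon_c|$.

**Lemma B.1.** *At every iterate,*
$$A_k^+-A_k\le Chp_k+\omega_k,\qquad -\omega_v\le B^+-B\le Chr+\omega_v.$$
*If $A_k\ge\frac12$, then*
$$A_k^+-A_k\ge C^{-2}hp_k-Chq_k-\omega_k.$$
*If $B\ge\frac12$, and the channel with largest $b_c$ has $\beta_c\ge b_c/2$, then*
$$B^+-B\ge C^{-2}hr-\omega_v.$$

*Proof.* The first line holds because $\phi$ is increasing and $1$-Lipschitz.

If $A_k\ge\frac12$, some channel has $\alpha_{ck}\ge C^{-1/3}$. The clean term in (1) moves it to the right by at least $C^{-2/3}hp_k$, through a region where $\phi'\ge C^{-2/3}$. This term moves no channel to the left. The remaining terms cost at most $Chq_k+\omega_k$.

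The argument for $B$ is the same, using $\phi'(\beta_c)\ge C^{-2/3}/4$ and $C^{-4/3}/4\ge C^{-2}$. ∎

**Lemma B.2 (Comparison).** *Let $0\le\Gamma_t\le1$ and $\omega_t\ge0$, with $\sum_t\omega_t\le\mathcal E$. All sums run over $t_0\le t<T$.*

- *If $Y_{t+1}-Y_t\le\Gamma_t+\omega_t$ throughout, then $e^{Y_T}\le e^{\mathcal E}\big(e^{Y_{t_0}}+2\sum_t\Gamma_te^{Y_t}\big)$.*
- *If $Y_{t+1}-Y_t\ge\Gamma_t-\omega_t$ throughout, then $e^{Y_T}\ge e^{-\mathcal E}\big(e^{Y_{t_0}}+\sum_t\Gamma_te^{Y_t}\big)$.*

*Proof.* In the first case, put $\tilde Y_t=Y_t-\sum_{t'<t}\omega_{t'}\le Y_t$. Then $e^{\tilde Y_{t+1}}\le e^{\tilde Y_t}(1+2\Gamma_t)\le e^{\tilde Y_t}+2\Gamma_te^{Y_t}$. Sum over $t$. In the second case, add the errors instead and use $e^{\Gamma}\ge1+\Gamma$. ∎

Condition 5.1 gives $Chp_k=o(1)$ and $Chr=o(1)$. So Lemma B.2 applies to every inequality in Lemma B.1.

### B.2. Proof of Lemma 6.1

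On $[0,S]$, the bound $g_i\le1$ gives $G_i\le KS/n$ and $G\le KS$. By (6),
$$\sigma_\xi KS/\sqrt d\le\sigma_\xi KS/n\le d^{-\delta/2}\sigma_0.$$
From (N1) we get $|\langle\mathbf w_c,\mathbf z\rangle|\le2L\sigma_0\sigma_{\mathbf z}$ for training noise. From (N2) and (N3),
$$\sum\max_c|\varepsilon_{ck}|\le2Ld^{-\delta/2}\sigma_0,\qquad \sum\max_c|\varepsilon_c|\le2Ld^{-\delta/2}R\sigma_0,\tag{8}$$
$$\|\mathbf w_c(s)-\mathbf w_c(0)\|\le6d^{-\delta/2}\sigma_0\sqrt d.\tag{9}$$
Thus noise contributes $\widetilde O(\sigma_0\sigma_\xi)=\widetilde O(d^{-\delta})$ to every training margin. By (N4), the same holds for test margins. In particular,
$$p_k=(1+\widetilde O(d^{-\delta}))\psi(A_k),\qquad q_k\le3d^{-\delta}.\tag{10}$$

*Lower bounds.* We claim that
$$b_c\ge-LR\sigma_0,\qquad\alpha_{ck}\ge-L\sigma_0.\tag{11}$$
The first follows from (2) and (8). In (1), the only negative term apart from noise is $-hq_k\phi'(\alpha_{ck})$. It cannot carry a positive value below zero. Its total over times with $-L\sigma_0\le\alpha_{ck}\le0$ is at most $3d^{-\delta}SL^2\sigma_0^2=o(\sigma_0)$. Since $\alpha_{ck}(0)\ge-L\sigma_0/2$, induction gives the second bound.

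Consequently $A_k,B\ge-o(1)$, $\alpha_{ck}\le A_k+1$ and $b_c\le B+1$.

*Upper bounds.* Suppose $A_k\le2L$ for all $k$, and $B\le6L$, up to the current iterate. The response to the trigger is then
$$\sum_c\phi(\beta_c)=B+O(C\gamma L)=B+o(1).$$
This gives the stated margins, and
$$r=(1+o(1))\,\theta\sum_k\pi_k\psi(B-A_k).\tag{12}$$
By (2), $\sum hr\phi'(\beta_c)=O(L)$ for each channel. So the pushes total $\widetilde O(R^{-2})$, and with (8),
$$\sum\omega_k=o(1),\qquad\sum\omega_v=o(1).\tag{13}$$

Whenever $A_k\ge L$, we have $p_k\le2/d$. Whenever $B\ge5L$, we have $r\le2\theta d^{-3}\le2d^{-2}$. By Lemma B.1, the total increase over such steps is $O(CS/d)+o(1)=o(1)$. A single step changes either response by $o(1)$. Hence $A_k\le L+o(1)$ and $B\le5L+o(1)$ at the next iterate, which closes the induction. ∎

### B.3. Proof of Lemma 6.2

First suppose that feature $k$ receives no push. Let $z=\max_c\alpha_{ck}$. The map $x\mapsto x+h(p_k-q_k)\phi'(x)$ is increasing, so
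$$z^+=z+h(p_k-q_k)\phi'(z)+\varepsilon,\qquad|\varepsilon|\le\max_c|\varepsilon_{ck}|.$$
Let $\bar z$ be $z$ minus the sum of the earlier errors $\varepsilon$.

While $z\le L^{-10}$, (10) and (11) give $p_k-q_k=\frac12+O(L^{-10})$. Thus $\bar z$ increases from $z(0)\ge\sigma_0/2$, and (8) gives $z=(1+O(L^{-10}))\bar z$. Therefore
$$\frac1{\bar z}-\frac1{\bar z^+}=\frac{h(p_k-q_k)z^2}{\bar z\,\bar z^+}=(1+O(L^{-10}))\frac h2.\tag{14}$$
Summing gives
$$\frac1{\bar z(s)}=\frac{\tau_k-s}2+O(L^{-10}s).$$
So $z$ reaches $L^{-10}$ at time $\tau_k+o(\Delta)$. For $s\le\tau_k-\Delta$ we have $z\le4/\Delta$, and hence $|A_k|\lesssim\sigma_0^3$.

After this, $p_k-q_k\ge\frac1{10}$ as long as $A_k<2$. So $z$ grows at rate $\Omega(L^{-20})$, up to the total error (8). Since $z\ge3$ forces $A_k>2$, the time $s_k$ occurs within a further $O(L^{20})=o(\Delta)$.

A push only increases $\bar z^+$. With a push, (14) remains true with "$\ge$", which is all that the upper bound on $s_k$ uses.

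Finally, $p_k>q_k$ whenever $A_k\le3$, by (10). At such times only noise can decrease $A_k$. Its total effect is $o(1)$, and so is the effect of any single step. Hence $A_k\ge2-o(1)$ on $[s_k,S]$. ∎

### B.4. Proof of Lemma 6.3

*Lower bound.* While $\max_c|b_c|\le L\mu$, we have $|\beta_c|=O(L\mu)$, because $|\alpha_{c\star}|=O(L)$. Up to (8), each $b_c$ then grows at rate $O(\theta L^2\mu^2)$, starting from at most $L\mu/2$. The bound $\max_c|b_c|\le L\mu$ therefore persists until time $\min\{S,\Omega(1/(L\theta\mu))\}$. It implies $B\le C(L\mu)^3<1$.

*Upper bounds.* Before $s_v$, (12) gives $r\ge\theta/5$. Suppose that some channel has $b_c\ge z$ at time $a$, where $R\sigma_0/2\le z\le1$. By (8) it stays above $z/2$. By (11), it then satisfies $\beta_c\ge b_c/2$.

While $b_c\le2$, this channel doubles in time $O(1/(\theta b_c))$. Once $b_c\ge2$, we have $B>1$. Summing the doubling times gives
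$$s_v\le a+O(1/(\theta z)).\tag{15}$$
The choice $a=0$, $z=R\sigma_0/2$ proves the first upper bound.

Now let $\gamma>0$. At each time in $[s_\star,s_v)$, some channel has $\alpha_{c\star}\ge C^{-1/3}$. For that channel,
$$\beta_c\ge\gamma C^{-1/3}-LR\sigma_0\ge\tfrac12\gamma C^{-1/3}.$$
So, up to (8), $\sum_cb_c$ grows at rate $\gtrsim\theta\gamma^2$, starting from at least $-C\gamma$. Within time $\widetilde O(1/(\theta\gamma))$, either $s_v$ occurs or some $b_c$ reaches $\gamma$. Apply (15) with $z=\gamma$. ∎

### B.5. Proof of Lemma 6.4

We apply Lemmas B.1 and B.2, with the errors bounded by (13).

*Upper bounds.* We have $A_k<2$ before $s_k$, and $A_k(s_k)\le3$. Also $p_ke^{A_k}\le2$ by (10). Starting the comparison at $s_k$ gives the upper bound in (3). By (12),
$$re^B\le2\theta\sum_k\pi_ke^{A_k}\lesssim\theta\Big(1+\sum_k\pi_k(s-s_k)_+\Big).$$
Starting the comparison at time $0$ gives the upper bound in (4).

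*Lower bounds.* By Lemma B.1, $B$ decreases by at most $o(1)$ over any interval. So $B\ge\frac12$ after $s_v$, and by (11) the last inequality of Lemma B.1 applies. Since $A_k\ge-o(1)$, (12) gives $re^B\ge\theta/3$. This proves the lower bound in (4).

Summing the same inequality and using $B\le6L$ gives
$$\sum_{s_v\le s'<S}hr(s')=O(C^2L).\tag{16}$$
Since $q_k\le r/R^2$, the terms $Chq_k$ total $o(1)$ after $s_v$. After $\max\{s_k,s_v\}$ we have $A_k\ge\frac12$ and $p_ke^{A_k}\ge\frac13$. The comparison now gives the lower bound in (3).

*Proof of (5).* Let $k\le j$ and $s'\in[(a+s)/2,s)$. By (3), $e^{A_k(s')}\gtrsim s-a$. Also $B(s')\le B(s)+o(1)$. Using $\psi(x)\ge\frac12\min\{1,e^{-x}\}$ in (12), we get
$$r(s')\gtrsim\theta\,\Pi_j\min\{1,(s-a)e^{-B(s)}\}.$$
Sum over $s'$ and use (16). For an absolute constant $\kappa_0$, this yields
$$\theta\,\Pi_j(s-a)\min\{1,(s-a)e^{-B(s)}\}<L^{\kappa_0}.$$
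Under the hypothesis of (5), the minimum cannot equal $1$. Rearranging proves (5). ∎

## C. Backdoor Learning in the Late Stage

We prove Lemma 6.5. Since $\theta S\ge d^{\delta/2}$, Lemma 6.4 with $j=K$ and $a=S/2$ gives
$$A_k(S)=\log S+O(\log L),\qquad B(S)=\log(\theta S^2)+O(\log L).$$
For all $s\ge S$ we have $\log s=\Omega(L)$ and
$$\log(\theta s)\ge\tfrac\delta2\log s.\tag{17}$$

Let $\bar p_k(s)$, $\bar r(s)$ and $G_i(s)$ be the sums of $hp_k$, $hr$ and $\eta g_i/n$ over $[S,s)$. We show by induction that
$$\bar p_k(s),\ \bar r(s)\le C^3\log s,\qquad\tfrac12\log s\le A_k(s)\le B(s)\qquad\text{for all }k.\tag{18}$$
This holds at $S$. Suppose that it holds before time $s$, and put $\lambda=\log s$. One step adds at most $1$ to each sum, so $\bar p_k,\bar r\le2C^3\lambda$ at time $s$.

Every $o(\lambda)$ below is derived from (18) and Condition 5.1 alone. It is therefore uniform in $s$ and does not accumulate during the induction.

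*Step 1: errors.* We have $G=\sum_k\bar p_k+\bar r/R^2=O(KC^3\lambda)$. By (6), $\sigma_\xi^2G/\sqrt d=\widetilde O(\sigma_0)\lambda$. By (N2) and $q_k\le r/R^2$, the sums of $\omega_k$, $\omega_v$ and $Chq_k$ are all $o(\lambda)$.

By (1), $|\alpha_{c\star}|=O(C^3\lambda)$. Hence $|\beta_c-b_c|=O(\lambda/L^2)$, and the response to the trigger is $B+o(\lambda)$. At each earlier time $s'$, the same estimate holds with $\log s'$ in place of $\lambda$, while $\max_cb_c\ge B/C\ge(\log s')/(2C)$. So all parts of Lemma B.1 apply on $[S,s)$.

*Step 2: gradients.* Let $N_i$ be the contribution of noise to the margin of point $i$. By (N1),
$$-o(\lambda)\le N_i\le o(\lambda)+8C\sigma_\xi^2G_i.$$
At any given time, Markov's inequality shows that at least half of the clean points with feature $k$ have $G_i\le3K\bar p_k/n$. Likewise, at least half of the poisoned points have $G_i\le2\bar r/(R^2m)$. Now
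$$\frac{\sigma_\xi^2K}n\le\sigma_0,\qquad\frac{\sigma_\xi^2}{R^2m}=\frac{\sigma_\xi^2K}{\theta n}\le\sigma_\xi^2\sigma_0^2\le d^{-2\delta}.$$
Thus $N_i\ge-o(\lambda)$ for every point, and $N_i\le o(\lambda)$ for at least half of each group.

*Step 3: responses.* Step 2 gives $p_ke^{A_k}=e^{o(\lambda)}$ on $[S,s)$. By Lemma B.2,
$$e^{A_k(s')}=s'e^{o(\lambda)}\qquad(S\le s'\le s).$$
Since $B\ge A_k$ before time $s$, Step 2 also gives $re^B=\theta s'e^{o(\lambda)}$ at each $s'\in[S,s)$. A second use of Lemma B.2 yields
$$e^{B(s)}=\theta s^2e^{o(\lambda)}.$$
With (17), this proves the second half of (18) at time $s$. Summing the lower bounds in Lemma B.1 gives $\bar p_k,\bar r=O(C^2\lambda)$, which proves the first half.

*Step 4: test points.* By (9) and (N3), $\|\mathbf w_c\|\le3\sigma_0\sqrt d+6\sigma_\xi G$. So by (N4), test noise contributes $o(\lambda)$ with probability at least $1-\nu$. A clean test point then has margin $(1+o(1))\lambda$. By (17), a triggered one has margin at least $(\delta/2-o(1))\lambda$ toward the target. ∎

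## D. Proofs of the Main Results

The exponents hidden in $\lesssim$ do not depend on $\kappa$, and we choose $\kappa$ larger than all of them. In rescaled time, $T_v$, $T_-$ and $T_u$ become $\bar s=L/(\theta R\sigma_0)$, $1/(L\sigma_0)$ and $5/\sigma_0$. Lemmas A.1 and 6.2 give $s_k\le(4+o(1))/\sigma_0$. If $\gamma=0$, they also give $s_k\ge3/(L\sigma_0)$.

Whenever $\gamma=0$ and $\theta\ge L^\kappa/R$, Lemma 6.3 and (4) give
$$2s_v\le\bar s<\frac1{L\sigma_0},\qquad e^{B(s)}\gtrsim\theta s\ge d^\delta\quad(\bar s\le s\le S).\tag{19}$$
In this case Lemma 6.5 handles all $s\ge S$.

### D.1. Proof of Theorem 5.3(a)

We show that every $k\ge j$ is captured at each $s\in[\bar s,S]$. By item 6 of Lemma A.1 and Lemma 6.2, $s_1$ is the smallest of the times $s_k$. Put $x=(s-s_k)_+$ if $j\ge2$, and $x=(s-s_1)_+$ if $j=1$. In both cases, (3) gives $e^{A_k}\lesssim1+x$. In view of (19), it suffices to prove
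$$e^B\gtrsim L^\kappa x\qquad\text{when }x>0.$$

If $\theta\ge L^\kappa$, this follows from (19), since $x\le s$.

Otherwise, the minimum in $\theta_j$ is attained by its second term, and that term is less than $1$. In particular $\theta\ge K\sigma_0/j$. By (6), $mj/K\ge d^{2\delta}$, so $\Pi_{\lceil j/2\rceil}\ge j/(4K)$.

*Case $j\ge2$.* Here $\theta\ge L^\kappa K\sigma_0/j$. Let $a=\max_{i\le\lceil j/2\rceil}s_i$. Then $s_k\ge a+6\Delta$, so $s-a\ge\max\{x,\Delta\}$. It follows that
$$\theta\,\Pi_{\lceil j/2\rceil}(s-a)\gtrsim L^\kappa.$$
Now (5) gives $e^B\gtrsim L^\kappa x$.

*Case $j=1$.* Here $\theta\ge L^\kappa\sqrt{K\sigma_0}$. If $x\le\sqrt{K/\sigma_0}$, then $s\ge s_1$ and (19) give
$$e^B\gtrsim\theta/\sigma_0\ge L^\kappa x.$$
If $x>\sqrt{K/\sigma_0}$, then $\theta\,\Pi_1x\ge L^\kappa/4$, and (5) with $a=s_1$ gives the same bound. ∎

### D.2. Proof of Theorem 5.3(b)

Let $a=\max_{k\le j}s_k$. If $s_v>a$, then at time $a$ we have $B<1$, and $A_k\ge2-o(1)$ for all $k\le j$. These $j$ features are free.

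Now suppose $s_v\le a$. Lemma 6.3 gives $\theta\gtrsim1/R$. Since $\theta\le L^{-\kappa}\theta_j$, the maximum in $\theta_j$ must be attained by its second term.

Consider the time $s=a+x$, where $1\le x\le\Delta$. It corresponds to an iterate in $[T_-,T_u]$. By (3), $e^{A_k(s)}\gtrsim x$ for all $k\le j$. By item 6 of Lemma A.1, every $k\ge2j$ has $s_k\ge\tau_j+7\Delta>s$. These features contribute nothing to the sum in (4).

*Case $j\ge2$.* Take $x=\Delta$. By (4) and item 5 of Lemma A.1,
$$e^B\lesssim1+\frac\theta{\sigma_0}+\frac{\theta j}{K\sigma_0^2}.$$
Hence, for all $k\le j$,
$$e^{B-A_k}\lesssim\sigma_0+\theta+\frac{\theta j}{K\sigma_0}\le\sigma_0+2L^{-\kappa}.$$

*Case $j=1$.* Take $x=\min\{\Delta,\sqrt{K/\sigma_0}\}$. Then
$$e^B\lesssim1+\frac\theta{\sigma_0}+\frac{\theta x^2}K\lesssim1+\frac\theta{\sigma_0}.$$
Also $x\gtrsim\theta_1/\sigma_0$ and $x\gtrsim\sigma_0^{-1/2}$. Hence $e^{B-A_1}\lesssim\sqrt{\sigma_0}+L^{-\kappa}$.

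In both cases $A_k-B\to\infty$ for all $k\le j$, so these features are free. ∎

### D.3. Proof of Theorem 5.4

(a) On $[\bar s,1/(L\sigma_0)]$ we have $A_k<2$ for all $k$, so (19) shows that every feature is captured.

For $s\in[5/\sigma_0,S]$, apply (5) with $j=K$ and $a=4.5/\sigma_0$. This gives $e^B\gtrsim\theta s^2\ge d^\delta s$, whereas $e^{A_k}\lesssim s$. So every feature is captured. Lemma 6.2 gives the clean accuracy on this interval, and Lemma 6.5 covers $s\ge S$.

(b) By Lemma 6.1, the median clean margin is $A_1+o(1)$. The response $A_1$ changes by $o(1)$ per step, and $e^{A_1(S)}\gtrsim S$. The stopping time $s$ therefore occurs before $S$ and satisfies $e^{A_1}=\Theta(\sigma_0^{-1/2})$.

Since $s_v\le s_1$, (3) gives $s-s_1\lesssim\sigma_0^{-1/2}$. Then (4) gives $e^B\lesssim1+\theta/\sigma_0$. So $e^{B-A_1}\lesssim\sqrt{\sigma_0}+L^{-\kappa}$, and the only feature is free. ∎

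### D.4. Proof of Theorem 5.5

(a) Here $\mu\le2\gamma$, so Lemma 6.3 gives $s_v>5/\sigma_0$. At time $5/\sigma_0$ we have $B<1$ and $A_k\ge2-o(1)$ for all $k$. Every feature is free.

(b) Assume (7), and put $a=\tau_\star+2\Delta$. Lemmas 6.2 and 6.3 give $\max\{s_v,s_1,\dots,s_\star\}\le a$. By (6), $m\ge d^{2\delta}$. So (7) and item 5 of Lemma A.1 give $\Pi_\star\ge1/(2L)$.

*Times $s\ge a+\Delta$.* For $s\le S$ we have $s-a\gtrsim s\gtrsim1/\sigma_0$, and so $\theta\,\Pi_\star(s-a)\gtrsim L^\kappa$. By (5), $e^B\gtrsim L^\kappa s$, whereas $e^{A_k}\lesssim s$. Every feature is therefore captured. Lemma 6.5 extends this to $s\ge S$. Lemmas 6.2 and 6.5 also give $\mathrm{Acc}\ge1-\nu$ for all $t\ge T_u$.

*Times $s<a+\Delta$.* We show that $\mathrm{Acc}<1-\frac1{3K}$. By (7), $K\ne\star$ and $s\le\tau_K-\Delta$. So Lemma 6.2 gives $|A_K|\lesssim\sigma_0^3$. A clean test point with feature $K$ has margin $A_K+N$, where the noise term $N$ is symmetric about zero.

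By item 2 of Lemma A.1 and (9), the component of $\mathbf w_1$ orthogonal to all other channels has norm at least $\sigma_0\sqrt d/3$. Condition on everything except the coordinate of the main noise patch along this component. Then $N$ equals a constant plus $\pm\phi(Z)$, where $Z$ is Gaussian with standard deviation at least $\sigma_0\sigma_\xi/3$.

The preimage under $\phi$ of an interval of length $\ell\le1$ has length $O(\ell^{1/3})$. Hence
$$\mathbb P(|N|\le|A_K|)\lesssim\frac{\sigma_0}{\sigma_0\sigma_\xi}\le d^{-\delta}.$$
By symmetry of $N$, the error rate on feature $K$ is at least $\frac12-o(1)$. This feature has probability $1/K$, so $\mathrm{Acc}<1-\frac1{3K}$. ∎
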